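# Egalitarian-equivalence and strategy-proofness imply equal division in classical economies with three or more agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed bundle of divisible goods is to be divided, with nothing discarded, among agents whose preferences are continuous, strictly monotone and convex. We prove that, with at least three agents and a rich domain (for example, all such preferences), equal division is the only mechanism satisfying *egalitarian-equivalence* and *strategy-proofness*. The number of goods is arbitrary. The mechanism is not assumed to be efficient, individually rational, non-bossy, continuous or measurable. The conclusion was previously known for non-bossy mechanisms when agents outnumber goods (Hayashi, 2023).

We also consider finitely many indivisible objects with money. If preferences are drawn independently from a distribution with private income effects, every measurable mechanism with the two properties almost surely gives the same bundle to all agents but at most one.

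## 1 Introduction

We consider the division of a fixed bundle of goods among agents whose preferences are private information. Pazner and Schmeidler (1978) introduced *egalitarian-equivalence* as a standard of fair division that, unlike equal division, is compatible with exhausting the gains from trade. We ask how much of those gains survives when agents must be induced to reveal their preferences.

A *mechanism* selects an allocation for each preference profile. It is *egalitarian-equivalent* if, at each profile, there is one reference bundle that every agent finds exactly as good as her own bundle. It is *strategy-proof* if truthful reporting is a dominant strategy.

Kurashita and Sakai (2025) take up this question for identical objects with money. Adding *individual rationality* and *no subsidy*, they find that when agents outnumber objects by at least two, objects can be allocated only at profiles with tied valuations. This leaves open whether the conflict comes from indivisibility, from the auxiliary axioms, or from the two main properties themselves.

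We show that the two properties suffice, in the divisible-goods setting for which the concept was designed. With at least three agents, a rich domain of classical preferences and no disposal, a mechanism is *egalitarian-equivalent* and *strategy-proof* if and only if it divides the endowment equally at every profile (Theorem 1). No gain from trade survives, even at exceptional profiles. The conclusion fails with two agents, with free disposal, and on the domain of linear preferences.

There are two difficulties. First, an agent may be able to change the others' bundles without changing her own. Such *bossy* mechanisms cannot be dismissed here, because bossiness is how Groves mechanisms achieve *egalitarian-equivalence* on quasi-linear domains. Second, when there are at least as many goods as agents, the agents' indifference surfaces can intersect robustly, so counting dimensions does not settle the question.

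Our second result returns to objects with money. When preferences are drawn independently and income effects are private, a measurable mechanism with the two properties almost surely gives identical bundles to all agents but at most one, whatever subsidies it pays (Theorem 2).

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the characterization, Section 5 treats indivisible objects, and Section 6 concludes. The Appendix contains the proofs.

## 2 Related literature

### 2.1 Egalitarian-equivalence and incentives

The closest result is due to Hayashi (2023). When agents outnumber goods, he derives equal division from *egalitarian-equivalence* together with either Nash implementability or the conjunction of *strategy-proofness* and *non-bossiness*. Theorem 1 removes from the second statement both *non-bossiness* and the restriction on the number of goods. Thomson (2016) explains why *non-bossiness* is hard to defend as a normative requirement.

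For objects with money and quasi-linear preferences, Ohseto (2004) proves an impossibility under budget balance, and Yengin (2012) characterizes the *egalitarian-equivalent* Groves mechanisms. Shinozaki (2022) and Kurashita and Sakai (2025) allow income effects, and impose participation and no-subsidy conditions. Theorem 2 imposes neither, but it holds only almost surely and it needs income effects. On the Leontief domain, egalitarian rules can be both efficient and *strategy-proof* (Li and Xue, 2013).

### 2.2 Strategy-proof exchange

Zhou (1991), Serizawa (2002), and Serizawa and Weymark (2003) show that *strategy-proofness* and efficiency conflict with weak distributional requirements. Barberà and Jackson (1995) drop efficiency and characterize fixed-proportion trading, using *non-bossiness* among other conditions when there are more than two agents. We use neither efficiency nor *non-bossiness*.

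From this literature we borrow the use of menus and of nearly Leontief monotonic transformations. The step from a dense set to a complete grid in Lemma 2 is the standard argument of Erdős (1964).

## 3 Model

Let $N=\{1,\dots,n\}$ be the set of agents, let $\Omega\in\mathbb R^\ell_{++}$ be the endowment of $\ell$ goods, and put $\omega=\Omega/n$. An **allocation** is a list $(z_i)_{i\in N}$ of bundles in $\mathbb R^\ell_+$ with $\sum_i z_i=\Omega$.

A preference $R_i$ on $\mathbb R^\ell_+$ has strict part $P_i$ and indifference part $I_i$. It is **classical** if it is complete, transitive, continuous, convex and strictly monotone. Strict monotonicity means that $z\ge z'$ and $z\ne z'$ imply $z\,P_i\,z'$. A **domain** $\mathcal R$ is a set of classical preferences. A **mechanism** $f$ maps $\mathcal R^n$ to allocations.

**Egalitarian-equivalence.** Every profile $R$ admits a bundle $z_0\in\mathbb R^\ell_+$ such that $f_i(R)\,I_i\,z_0$ for all $i$.

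**Strategy-proofness.** $f_i(R)\,R_i\,f_i(R_i',R_{-i})$ for all $R$, $i$ and $R_i'$.

The **equal division mechanism** gives $\omega$ to each agent at each profile.

## 4 Results

### 4.1 Richness of the domain

Call $u:\mathbb R^\ell\to\mathbb R$ **admissible** if it is concave, $u(0)=0$, and its supergradients lie in a compact subset of $\mathbb R^\ell_{++}$. Such a function represents the classical preference with utility $z\mapsto u(z-\omega)$. We use the norm $\|u\|=\sup_y|u(y)|/(1+|y|)$.

**Definition 1.** A domain is **rich** if the admissible functions that represent its members are dense among all admissible functions.

**Example 1.** The domain of all classical preferences is rich. So is every domain containing the smooth, strictly convex classical preferences. To see this, mollify $u$, add a small multiple of
$$\varphi(x)=\sum_c\big(2x_c+1-\sqrt{1+x_c^2}\big),$$
and subtract a constant.

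### 4.2 Characterization

**Theorem 1.** *Let $n\ge3$, let $\ell$ be arbitrary, and let $\mathcal R$ be rich. A mechanism on $\mathcal R^n$ satisfies egalitarian-equivalence and strategy-proofness if and only if it is the equal division mechanism.*

The proof has three parts.

1. An agent's menu cannot respond to her preferences near the reference bundle. A counting argument shows that, after generic perturbation, fewer than $k$ free coordinates cannot keep $k$ agents indifferent to a bundle that none of them consumes. Together with an argument that removes the perturbation, this settles the case $\ell<n$.
2. Applied to preferences that depend on few aggregates of the goods, the same count restricts all menus whenever one agent has a linear preference.
3. An induction on polyhedral preferences extends these restrictions. Evaluated at any agent's marginal prices, every other agent's net trade has nonpositive value. Three or more agents cannot trade under this constraint.

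### 4.3 Independence

Let $\ell\ge2$.

**Example 2** (Dropping one property). A dictatorship is *strategy-proof* but not *egalitarian-equivalent*. The efficient rule of Pazner and Schmeidler (1978) is *egalitarian-equivalent* and differs from equal division.

**Example 3** (Two agents). Fix a small vector $d$ with coordinates of both signs. Select $(\omega+d,\omega-d)$ if both agents strictly prefer it to equal division, and select equal division otherwise. This is *strategy-proof*. When trade occurs, convexity implies that each agent strictly prefers her own bundle to the other's. Their indifference curves therefore cross in the rectangle whose corners are the two bundles and their coordinatewise minimum and maximum.

**Example 4** (Free disposal). Give agent 1 a fixed bundle $\bar z\le\omega$ that is not proportional to $\omega$. Give every other agent the bundle $\lambda\omega$ with $\lambda\omega\,I_1\,\bar z$. Both properties hold and the outcome varies with $R_1$, but goods are discarded.

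**Example 5** (Dropping richness). Let agent $i$ have utility $p_i\cdot z$, where the coordinates of $p_i$ are positive and sum to one. Let $\bar p$ be the mean report. For small $c>0$, set
$$G(p)=c\Big(\sum_i|p_i-\bar p|^2\Big)^{n/2},\qquad f_i(p)=\omega+\nabla_iG+(G-p_i\cdot\nabla_iG)\mathbf 1 .$$
The bundles sum to $\Omega$ because $G$ is translation invariant and homogeneous of degree $n$. Convexity of $G$ gives *strategy-proofness*. As in the team mechanisms of Groves (1973), every agent gains the same amount $G$, so $\omega+G\mathbf 1$ is a reference bundle.

### 4.4 Relationship with other fairness properties

Under the hypotheses of Theorem 1, the two properties imply *envy-freeness* and anonymity. These latter properties are much less restrictive. With two goods and strictly convex preferences, trading from equal division at a fixed price with uniform rationing is *strategy-proof*, envy-free and anonymous (see Barberà and Jackson, 1995).

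## 5 Indivisible objects with money

In this section, a bundle $(x,t)$ consists of a package $x$ from a finite set and a payment $t\in\mathbb R$. Each agent strictly prefers to pay less. For each $(x,t)$ and each package $x'$, there is a payment $\tau_{x,x'}(t;R_i)$ at which she finds $x'$ indifferent to $(x,t)$. Feasibility constraints are arbitrary, and a reference bundle may be any pair $(x_0,t_0)$.

**Definition 2.** A distribution $\mu$ over preferences has **private income effects** if, for all $x\ne x'$ and $t\ne t'$, the random vector $\big(\tau_{x,x'}(t;R_i),\tau_{x,x'}(t';R_i)\big)$ has a density on $\mathbb R^2$.

For example, take utilities $v_x-\beta_xt$ whose parameters have a joint density. The coefficients $\beta_x$ may be arbitrarily close to one.

**Theorem 2.** *Let preferences be drawn independently from a distribution with private income effects. Every measurable mechanism satisfying egalitarian-equivalence and strategy-proofness gives, with probability one, the same bundle to at least $n-1$ agents.*

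In particular, with $m<n-1$ identical objects and unit demand, such a mechanism almost surely allocates at most one object. Dropping *individual rationality* and *no subsidy* thus does little to relieve the conflict found by Kurashita and Sakai (2025).

## 6 Conclusion

On a rich classical domain with at least three agents and no disposal, an *egalitarian-equivalent* and *strategy-proof* mechanism cannot use any information about preferences. Examples 3 and 4 show that other mechanisms exist with two agents or with free disposal. We have not characterized the mechanisms in those two cases.

## Appendix: Proofs

### A Preliminary lemmas

#### Schemes and their limits

We work with net trades and treat $\omega$ as a fixed vector, independent of the number of agents.

Let $V$ be a subspace of $\mathbb R^\ell$ that meets $\mathbb R^\ell_{++}$. A **price** is a point of $V\cap\mathbb R^\ell_{++}$, which is an open cone in $V$. Let $\Delta$ be the set of prices whose coordinates sum to one.

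Let $\mathcal U=\mathcal U(V)$ consist of the concave functions $u:V\to\mathbb R$ with $u(0)=0$ whose supergradients lie in a compact set of prices. Reports are always normalized to vanish at $0$. We identify prices with linear members of $\mathcal U$. For $V'\subseteq V$, orthogonal projection identifies $\mathcal U(V')$ with a subset of $\mathcal U(V)$.

For a compact convex set $\Sigma\subset\Delta$, to **report $\Sigma$** is to report $u_\Sigma(y)=\min_{p\in\Sigma}p\cdot y$. We write "$y\le0$ on $\Sigma$" if $p\cdot y\le0$ for all $p\in\Sigma$, and similarly for other inequalities.

Let $Z$ be the orthogonal projection of $\mathbb R^\ell_+-\omega$ on $V$. It is closed. For each $u\in\mathcal U$, there is $c>0$ such that all $u'$ near $u$ satisfy
$$u'(r)\ge c|r|-1/c\qquad(r\in Z).\tag{1}$$

A **$V$-scheme** is a bounded, strategy-proof map $y:\mathcal U^n\to V^n$ with $\sum_iy_i=0$ such that each profile has a **reference trade**: some $r\in Z$ with $u_i(r)=u_i(y_i)$ for all $i$. Write $w_i(u)=u_i(y_i(u))$. Agent $i$'s **menu** is the range of $y_i(\cdot,u_{-i})$.

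**Proposition 1.** *For every $V$ and every $n\ge3$, every $V$-scheme is identically zero.*

We use the following observation repeatedly.

**Fact 1.** *Fix $u_{-i}$. If agent $i$ obtains utility zero from every linear report, she receives the trade $0$ at every report.*

Indeed, every price is nonpositive on her menu. Since the set of prices is open, every price is negative at each nonzero point of the menu. So the menu contains $0$, and all its other points are strictly worse.

Let $K\subseteq N$ and $D\subseteq\mathcal U$. We call $y'$ a **$(K,D)$-limit** of $y$ if, for each finite $\mathcal F\subset\mathcal U$ and each $\varepsilon>0$, there are maps $\sigma_i:\mathcal F\to\mathcal U$ such that:

- $\sigma_i$ is the identity for $i\notin K$;
- $\|\sigma_iu-u\|<\varepsilon$ for $u\in\mathcal F$, and $\sigma_i(\mathcal F\cap D)\subseteq D$;
- $|y'(u)-y(\sigma u)|<\varepsilon$ for all $u\in\mathcal F^n$.

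We omit $D$ when $D=\mathcal U$, and omit $K$ when $K=N$. By Tychonoff's theorem, every net of such perturbation maps that converges pointwise to the identity produces a limit along a subnet. Limits of $(K,D)$-limits of the same kind, and pointwise cluster points of $(K,D)$-limits, are again $(K,D)$-limits. The only $\emptyset$-limit of $y$ is $y$.

**Lemma 1.** *(i) A limit of a scheme is a scheme. (ii) If $j\notin K$ and $y'$ is a $(K\cup\{j\},D)$-limit of $y$, then some $(K,D)$-limit $y''$ of $y$ has $w_j''=w_j'$ at all profiles.*

*Proof.* (i) Boundedness, balance and the incentive inequalities pass to the limit. By (1), reference trades have convergent subnets.

(ii) Take a net defining $y'$, replace $\sigma_j$ by the identity, and pass to a subnet. Agent $j$'s two incentive inequalities between $u_j$ and $\sigma_ju_j$ give the equality in the limit. ∎

#### A counting lemma

Fix a compact set $X\subset\mathbb R^d$, a number $\varepsilon>0$ and an integer $M>n(d+1)$. Cover $X$ by finitely many closed cubes $Q$ of diameter less than $\varepsilon/2$. Choose smooth functions $\chi_Q$ that equal one on $Q$ and vanish at distance at least $\varepsilon/2$ from $Q$. Define
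$$h_\theta(x)=\xi\cdot x+\sum_Q\chi_Q(x)\pi_Q(x),\qquad\theta=(\xi,(\pi_Q)_Q),$$
where the $\pi_Q$ are polynomials of degree at most $M^n$. Let $\Theta$ be any cube centered at zero in the coefficient space. Let $\Theta_\nu$ be its uniform grid with $\nu$ points per axis.

**Lemma 2.** *Let $1\le k\le n$, let $F_1,\dots,F_k$ be Lipschitz functions on $\mathbb R^d$, let $L:(\mathbb R^d)^k\to\mathbb R^d$ be linear, and let $E\subseteq\mathbb R^d$ be a subspace of dimension less than $k$. Let $x:\Theta_\nu^k\to X^k$ be strategy-proof for the utilities $F_i+h_{\theta_i}$.*

*Call $\theta$ exceptional if there is $\rho\in X\cap(Lx(\theta)+E)$ such that, for every $i$, agent $i$ is indifferent between $x_i(\theta)$ and $\rho$, and $|x_i(\theta)-\rho|\ge\varepsilon$. Then the fraction of exceptional profiles tends to zero as $\nu\to\infty$, uniformly in $x$.*

*Proof.* **Ties.** Vary one coordinate $\xi_c$ of agent $i$'s parameter, holding everything else fixed. Every optimal menu point at a smaller value of $\xi_c$ has a weakly smaller $c$-th coordinate than every optimal point at a larger value. So the optimal set has width above $\nu^{-1/2}$ in that coordinate for at most $\sqrt\nu\operatorname{diam}X$ values. After discarding a fraction $O(\nu^{-1/2})$ of the profiles, every agent's optimal set has diameter $O(\nu^{-1/2})$.

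**Grids.** Suppose the lemma fails. Then there are a cube $Q$ and $\delta>0$ such that, for infinitely many $\nu$, a fraction at least $\delta$ of the profiles are undiscarded and exceptional with $\rho\in Q$.

Draw all parameters other than the polynomials attached to $Q$ uniformly from the grid. For each $i$, draw $M$ independent versions $\pi_{i,1},\dots,\pi_{i,M}$ of her polynomial for $Q$. This gives a profile for each $m\in\{1,\dots,M\}^k$. By Jensen's inequality, applied to each agent in turn, all these profiles are of the stated kind with probability at least $\delta^{M^k}$.

Consider this event. Let $F_i^0$ be agent $i$'s utility without the $Q$-term. That term vanishes at all her bundles $x_i(m)$. If $m$ and $m'$ differ only in coordinate $i$, strategy-proofness therefore gives $F_i^0(x_i(m))=F_i^0(x_i(m'))$. Hence $|x_i(m)-x_i(m')|=O(\nu^{-1/2})$, and
$$(F_i^0+\pi_{i,m_i})(\rho(m))=(F_i^0+\pi_{i,m_i'})(\rho(m')).\tag{2}$$
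Since $\rho(m)\in Lx(m)+E$, all indices $m^0,m^1$ also satisfy
$$\operatorname{dist}\Big(\sum_{s\in\{0,1\}^k}(-1)^{s_1+\dots+s_k}\rho(m_1^{s_1},\dots,m_k^{s_k}),\,E\Big)\le\eta\tag{3}$$
with $\eta=O(\nu^{-1/2})$.

Let $\Gamma_\eta$ be the set of parameter values, on or off the grid, for which some array $\rho$ with values in $Q$ satisfies (2) and (3). It is compact and does not depend on $x$. The grid measures converge weakly to normalized Lebesgue measure, so $\Gamma_\eta$ has measure at least $\delta^{M^k}$ for each $\eta>0$. By compactness $\Gamma_0=\bigcap_{\eta>0}\Gamma_\eta$, so $\Gamma_0$ has positive measure.

**Dimensions.** We show that $\Gamma_0$ is null. Fix the partition of the indices $m$ into classes with equal $\rho(m)$, and let $b$ be the number of classes. Let $J_{i,s}$ count the classes that meet the slice $\{m_i=s\}$. Then $J:=\sum_{i,s}J_{i,s}\ge kb$. Relabel so that $J_{i,1}=\min_sJ_{i,s}$ for each $i$.

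By (3) with $\eta=0$, the array is determined modulo $E$ by its values on the slices $\{m_i=1\}$. So the arrays in question lie in a linear space of dimension at most
$$(k-1)b+d\sum_iJ_{i,1}\le\Big(1-\frac1k+\frac dM\Big)J<\Big(1-\frac1M\Big)J\le\sum_i\sum_{s\ge2}J_{i,s}=:J'.$$

Fix all $F_i^0$ and $\pi_{i,1}$. Given the array, (2) prescribes the value of $\pi_{i,s}$ at $J_{i,s}$ distinct points, for each $s\ge2$. By polynomial interpolation, these are $J'$ independent linear conditions on the coefficients. They depend on the array in a locally Lipschitz way. The solutions are thus covered by countably many Lipschitz images of sets of dimension smaller than the number of coefficients, and so form a null set. Fubini's theorem and a union over the finitely many partitions show that $\Gamma_0$ is null, a contradiction. ∎

For the next lemma, let $g=(g_1,\dots,g_d)\in\mathcal U^d$. Let $D\subseteq\mathcal U$ consist of Lipschitz functions of $g$. Assume that $D$ is closed under adding $H\circ g$ whenever $H$ is concave, Lipschitz and nondecreasing with $H(0)=0$.

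**Lemma 3.** *Fix $S\subset N$ and $u_S\in D^S$, and put $t=n-|S|$. Consider a scheme on the profiles in $\{u_S\}\times D^{N\setminus S}$. Suppose the coordinates of $g$ fall into three groups:*

- *pinned coordinates, each equal to the report of a member of $S$ whose utility is always zero;*
- *balanced coordinates, for which $\sum_{i\notin S}g_c(y_i)=0$ always;*
- *$e$ other coordinates.*

*If fewer than $t$ coordinates are unpinned, then in some $(N\setminus S,D)$-limit each of these profiles has a reference trade $r$ with $g(y_i)=g(r)$ for at least $t-e$ agents outside $S$.*

*Proof.* Suppose the conclusion holds with $m$ in place of $t-e$, where $0\le m<t-e$. This is trivial for $m=0$. We obtain it with $m+1$ in a limit.

At a given profile, let $K$ be the remaining $t-m$ agents outside $S$. The pinned coordinates of $g(r)$ vanish. If $m\ge1$, each balanced coordinate of $g(r)$ equals $-\frac1m\sum_{i\in K}g_c(y_i)$. Thus $g(r)\in L((g(y_i))_{i\in K})+E$ for a fixed linear map $L$ and a fixed subspace $E$ with $\dim E<|K|$. For $m=0$, take $L=0$ and let $E$ be spanned by the unpinned coordinates.

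Given $\mathcal F$ and $\varepsilon$, perturb each report $u\in\mathcal F\cap D$ of each agent outside $S$ to $u+(\eta\varphi+h_\theta)\circ g$. Here $\varphi$ is as in Example 1. The set $X$ contains the values of $g$ at all trades, and at all reference trades of nearby profiles; (1) allows it to be compact. Choose $\eta$ and then $\Theta$ so small that $\eta\varphi+h_\theta$ is concave and nondecreasing and the perturbation has norm less than $\varepsilon$.

Draw the parameters $\theta$ independently from $\Theta_\nu$. Apply Lemma 2 to each profile and each possible $K$, conditioning on the parameters of the other agents. For large $\nu$, a union bound gives a draw such that, at every perturbed profile, some $i\in K$ has $|g(y_i)-g(r)|<\varepsilon$.

The resulting limit satisfies the conclusion with $m+1$. Pinned and balanced coordinates remain so, and we can iterate. ∎

#### Two agents and a bystander

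**Lemma 4.** *Let $y$ be a two-agent $V$-scheme. Let $R^*$ be represented by a member of $\mathcal U$. Alternatively, if $V=\mathbb R^\ell$ and all trades lie in $Z$, let $R^*$ be any classical preference, read on net trades. If every profile has a reference trade $r$ with $r\,I^*\,0$, then $y\equiv0$.*

*Proof.* Write $r\succeq d$ if $r-d\ge0$ on $\Delta$. If also $r\ne d$, then $R^*$ and all members of $\mathcal U$ strictly prefer $r$ to $d$.

Let $y(u_1,u_2)=(d,-d)$. For small $\eta>0$, put $v(x)=u_1(x)-u_1(d)-\eta|x-d|$. This function is negative on agent 1's menu except at $d$. So for each polytope $\Pi\subset\Delta$, the outcome is unchanged if she reports $\min\{v,u_\Pi(\cdot-d)\}$. The corresponding reference trades satisfy $u_\Pi(r-d)\ge0$ and $u_2(r)=u_2(-d)$, and are bounded by (1). Letting $\Pi$ exhaust $\Delta$, we obtain $r$ with
$$r\succeq d,\qquad r\,I^*\,0,\qquad u_2(r)=u_2(-d).\tag{4}$$
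In particular, $u_2(-d)\ge u_2(d)$.

Suppose $d\ne0$. The outcome is also unchanged if agent 2 reports $u_2-\eta|\cdot+d|$, which ranks $-d$ strictly above $d$. At that profile (4) has $r\ne d$, so $0\,P^*\,d$. Then $r\ne d$ at the original profile too, and $u_2(-d)>u_2(d)$. Symmetrically, $u_1(d)>u_1(-d)$.

Agents with the same report have the same utility, so these strict inequalities show that they do not trade. Hence $0$ is in every menu. The inequalities also show that $d$ takes both signs on prices, so some price $p$ has $p\cdot d=0$.

Let $x^\perp$ denote the component of $x$ orthogonal to $d$. With $\eta$ fixed and small, put, for small $t>0$,
$$\psi_t(x)=(p+t^2d)\cdot x-\eta|x^\perp| .$$
Then $\psi_t(d)>0$. Let agent 1 report $\min\{\psi_t-\psi_t(d),\kappa v\}$, where $\kappa>0$ is so small that $\kappa v(0)\ge-\psi_t(d)$. The outcome is still $(d,-d)$.

Now let agent 2 report $p-td$, and call the outcome $(e_t,-e_t)$. Agent 1 can obtain $0$, so $\psi_t(e_t)\ge0$. Agent 2 can obtain $-d$, so $-(p-td)\cdot e_t\ge t|d|^2$. Adding these gives
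$$(t+t^2)\,d\cdot e_t\ge t|d|^2+\eta|e_t^\perp| .$$
Along a subsequence $t\to0$, we therefore have $e_t\to\lambda d$ with $\lambda\ge1$.

By (4), there are $r_t\succeq e_t$ with $r_t\,I^*\,0$ and
$$(p-td)\cdot(r_t-e_t)=-2(p-td)\cdot e_t\to0.$$
Since $p$ is interior to the set of prices, $r_t-e_t\to0$. So $\lambda d\,I^*\,0$, and convexity gives $d\,R^*\,0$. This contradicts $0\,P^*\,d$. ∎

### B Proof of Proposition 1

We use induction on $n\ge3$. Assume the proposition for all $V$ and all $n'$ with $3\le n'<n$.

#### Step 1. It suffices to find a zero limit

**Lemma 5.** *If every $n$-agent $V$-scheme has a limit that is identically zero, then every $n$-agent $V$-scheme is identically zero.*

*Proof.* We show by induction on $|S|$ that, for each $u_S$, every scheme has an $(N\setminus S)$-limit vanishing at all profiles that extend $u_S$. The case $S=\emptyset$ is the hypothesis, and the case $S=N$ is the conclusion.

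Let $j\in S$. Apply the claim for $S\setminus\{j\}$, then Lemma 1(ii), then Fact 1. This gives an $(N\setminus S)$-limit in which $j$ receives $0$ at all profiles extending $u_S$. The property survives further $(N\setminus S)$-limits, so we can obtain it for all $j\in S$ at once.

The remaining agents then form a scheme. If there are at least three of them, it is zero by the induction on $n$. If there are two, it is zero by Lemma 4. If there is one, it is zero by balance. ∎

#### Step 2. The case $\dim V<n$

Apply Lemma 3 with $S=\emptyset$, $D=\mathcal U$, and $g$ a basis of $V$ consisting of prices. All coordinates are balanced. In some limit all trades are equal, and hence zero. Lemma 5 proves the proposition in this case.

From now on, $\dim V\ge n$. Lemmas 6 and 7 hold for every scheme, and thus for every limit.

#### Step 3. Linear reports

**Lemma 6.** *(i) If the reports of two agents equal, or converge to, the same price $q$, while the other reports are fixed, then all other agents' trades equal, or converge to, $0$.*

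*(ii) If agent $k$ reports a price $q$, then $q\cdot y_j\le0$ for all $j\ne k$, and $q\cdot y_k\ge0$.*

*Proof.* We show by downward induction on $k=n,\dots,2$ that, if $k$ agents report in $\mathcal U(V')$ with $\dim V'<k$, then all other agents receive $0$. This is vacuous for $k=n$.

Assume it for some $k\ge3$. Let $k-1$ agents report in $\mathcal U(V')$ with $\dim V'<k-1$, and let $i$ be another agent. For a price $q$, put $V''=V'+\mathbb Rq$. Whenever these $k$ agents report in $\mathcal U(V'')$, the others receive $0$. The projections of the $k$ agents' trades therefore form a $V''$-scheme. It is zero by Step 2 or by the induction on $n$. So $i$ obtains utility zero from reporting $q$, and Fact 1 completes the induction.

The case $k=2$ gives the exact form of (i). If the convergent form failed, the two sequences of reports would define a limit scheme violating the exact form.

For (ii), let $j$ also report $q$. Then $j$ and $k$ have equal utilities that sum to zero. So $q$ is nonpositive on $j$'s menu, and balance gives the last inequality. ∎

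#### Step 4. One linear report and arbitrary other reports

Call $u$ **pointed** if $u(y)+u(-y)<0$ for all $y\ne0$. Every function $u-\delta|\cdot|$ with $u\in\mathcal U$ and $\delta>0$ is pointed.

**Lemma 7.** *Fix a price $q$ and reports $u_3,\dots,u_n$. The following hold under any labeling of the agents.*

*(i) If agent 2 reports $q$, every trade $x$ in agent 1's menu satisfies $u_3(x)\le0$, and $u_3(x)\le\varepsilon\,q\cdot x$ for small $\varepsilon>0$.*

*(ii) If $u_3$ is pointed, then $\liminf_{\delta\downarrow0}w_1(u_1,q-\delta|\cdot|,u_3,\dots,u_n)\ge0$ for every $u_1$.*

*Proof.* Put $g=(q,u_3,\dots,u_n)$. Let $D$ consist of the members of $\mathcal U$ of the form $F\circ g$, with $F$ Lipschitz and nondecreasing in all coordinates but the first. Let $D^+$ consist of those for which $F$ can be chosen strictly increasing in these coordinates. The set $D$ contains $q$, each $u_j$, and each $u_j-\varepsilon q$ for small $\varepsilon$. For $v\in D$ and $\lambda>0$, it contains $v^\lambda:=q+\lambda v$.

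**Claim.** *For each $S\subseteq\{3,\dots,n\}$, every scheme has an $(N\setminus S,D)$-limit with $g(y_i)=0$ for all $i\notin S$ on $\{u_S\}\times D^{N\setminus S}$.*

We use induction on $|S|$ and consider only these profiles. As in Lemma 5, the induction hypothesis and Lemma 1(ii) give a limit in which each $j\in S$ would obtain utility zero from any report in $D$. Comparing $u_j$ with the reports $q$ and $u_j-\varepsilon q$ gives $u_j(y_j)=q\cdot y_j=0$.

So the coordinates $u_j$ with $j\in S$ are pinned, $q$ is balanced, and $n-|S|-2$ coordinates remain. By Lemma 3, we may assume that each profile has a reference trade $r$ with $g(y_i)=g(r)$ for two agents outside $S$. Call them the *sharing agents*.

Let $i\notin S$ report $q$, and let $j\ne i$ be a sharing agent. By Lemma 6(ii), $q\cdot y_i=q\cdot r=q\cdot y_j\le0$. So $q$ is nonpositive on all these menus. By balance, at every profile considered,
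$$q\cdot y_i=0\ \text{ for all }i,\qquad q\cdot r=0.\tag{5}$$
By (5) and strategy-proofness, $v_i(y_i)$ is the same whether agent $i$ reports $v_i$ or $v_i^\lambda$. In both cases it equals $v_i(r)$.

Take distinct $i,j\notin S$ and $v_i,v_j\in D$. Let the other agents outside $S$ report in $D^+$. Let $i$ and $j$ report $v_i^\lambda$ and $v_j^\lambda$, with $\lambda\to0$. By Lemma 6(i), all other trades tend to $0$, and so $y_i+y_j\to0$. We show that $g(r)\to0$ by considering a cluster point $\rho$, with the sharing agents fixed along the subsequence.

- If a sharing agent lies outside $\{i,j\}$, then $\rho=0$.
- Otherwise $\rho=g(x)=g(-x)$ for some $x$, so $\rho\le0$ by concavity. Its first coordinate and its pinned coordinates vanish. If there are other coordinates, there is a third agent outside $S$. Her utility tends to zero and her report is in $D^+$, which forces $\rho=0$.

It follows that $w_j(v_i^\lambda,v_j,\dots)\to0$ for every $v_j\in D$.

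Now let all agents outside $S\cup\{i\}$ report in $D^+$, and let $j$ be any of them. Apply the last conclusion to $j$'s own report and to her alternative reports $u_3,\dots,u_n$. It gives $v_j(y_j)\to0$ and $\limsup u_m(y_j)\le0$ for all $m\ge3$. Together with (5), this yields $g(y_j)\to0$ as $\lambda\to0$.

Some such $j$ is a sharing agent, so $v_i(y_i)=v_i(r)\to0$. This number does not depend on $\lambda$. Hence agent $i$ obtains utility zero from every $v_i\in D$. If $v_i\in D^+$, comparison with the reports $u_3,\dots,u_n$ gives $g(y_i)=0$. A final limit, which replaces each $v\in D$ by $v+\eta\sum_{m\ge3}u_m$ for the agents outside $S$ and lets $\eta\to0$, proves the Claim.

Let $y'$ be the limit given by the Claim for $S=\{3,\dots,n\}$. By Lemma 1(ii), some $\{1\}$-limit $y''$ of $y$ has $w_2''=w_2'$. By the same lemma with $K=\emptyset$, we have $w_1''=w_1$.

(i) In $y''$, agent 2 has utility zero at $(v,q,u_S)$ for all $v\in D$. By Lemma 6(ii), (5) holds at these profiles. At $(v^\lambda,q,u_S)$, the trades of agents $3,\dots,n$ tend to $0$ as $\lambda\to0$, so $g(r)\to0$. As above, it follows that $w_1''(v,q,u_S)=0$. Taking $v=u_3$ and $v=u_3-\varepsilon q$ proves (i).

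(ii) At $(q,q,u_S)$, Lemma 6(i) gives $y_1'=-y_2'$, and the Claim gives $u_3(y_1')=u_3(y_2')=0$. Since $u_3$ is pointed, $y_2'=0$. So in $y'$, and hence in $y''$, agent 2 has nonnegative utility at $(q,q-\delta|\cdot|,u_S)$. Since $q\cdot y_2''\le0$ there, $y_2''=0$. By Lemma 6(i) and balance, $y_1''\to0$ as $\delta\to0$. Strategy-proofness and $w_1''=w_1$ give (ii). ∎

#### Step 5. Regular schemes

Call a scheme **regular** if the following hold whenever some agent makes a linear report:

- **(R1)** every other agent has nonnegative utility;
- **(R2)** among agents who make the same nonlinear report, at most one has a nonzero trade.

**Lemma 8.** *Every scheme has a regular limit.*

*Proof.* For $k=1,\dots,n$ in turn, pass to a limit that replaces each linear report $q$ of agent $k$ by $q-\delta|\cdot|$, with $\delta\to0$.

By Lemma 7(ii), from stage $k$ onward agent $i\ne k$ has nonnegative utility whenever $k$'s report is linear and a third agent's report is pointed. If that third agent is $j>k$, stage $j$ extends this to linear reports of $j$. After stage $n$, therefore, an agent has nonnegative utility whenever one other report is linear and a second is linear or pointed.

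Next, replace each nonlinear report $u$ of agent $i$ by $u-i\varepsilon|\cdot|$, and pass to a limit as $\varepsilon\to0$. All perturbed reports are linear or pointed, so (R1) holds.

Suppose that $i>j$ make the same nonlinear report $u$ and that some report is linear. Before the limit is taken, $u(y_i)\ge i\varepsilon|y_i|$ by the preceding paragraphs, and $u(y_i)\le j\varepsilon|y_i|$ by Lemma 7(i). So $y_i=0$, which gives (R2). ∎

#### Step 6. Polyhedral reports

A compact convex set $\Sigma\subset\Delta$ is **protected** if, whenever an agent reports $\Sigma$, every other agent's trade is $\le0$ on $\Sigma$. By balance, her own trade is then $\ge0$ on $\Sigma$. Single points are protected, by Lemma 6(ii).

Let $\Pi\subset\Delta$ be a polytope with $m\ge2$ vertices, and let $A$ be its linear span. Let $\Sigma$ be the union of all closed balls of radius $\gamma$ in the affine hull of $\Pi$ that are contained in $\Pi$. This set is compact and convex, and it converges to $\Pi$ as $\gamma\to0$. For small $\gamma$, it has two further properties.

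- It meets the convex hull of any $m-1$ vertices. Such a hull either has the dimension of $\Pi$ or is a facet of $\Pi$.
- Two vectors in $A$ that are $\ge0$ on $\Sigma$ and vanish at the same point of $\Sigma$ are proportional. This holds because the point belongs to one of the balls.

**Lemma 9.** *In a regular scheme in which all polytopes with fewer than $m$ vertices are protected, $\Sigma$ is protected.*

*Proof.* For nonempty $T\subseteq N$, consider two statements about the profiles at which all members of $T$ report $\Sigma$:

- $(a_T)$: the members of $T$ have nonpositive utility;
- $(b_T)$: each trade of an agent outside $T$ is $\le0$ on $\Sigma$.

Statement $(b_N)$ is vacuous. The two implications below therefore give $(b_T)$ for singletons by downward induction, which is the lemma.

**First implication: if $|T|\ge2$, then $(b_T)$ implies $(a_T)$.**

Let $j\notin T$ report a price $q$. For $i\in T$, (R1) and Lemma 7(i) give $u_\Sigma(y_i)=0$ and $q\cdot y_i\ge0$. Lemma 6(ii) then gives $q\cdot y_i=0$. By (R2), the total $y_T=\sum_{i\in T}y_i$ is the trade of one member. So $y_T$ is $\ge0$ on $\Sigma$, vanishes at some $s\in\Sigma$, and satisfies $q\cdot y_T=0$.

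By $(b_T)$ and balance, every $y_i$ with $i\notin T$ vanishes at $s$. Its projection on $A$ is a multiple of the projection of $y_T$. (If $y_T\perp A$, all these trades vanish on $\Sigma$.) When $q\in A$, it follows that $q\cdot y_j=0$. Since $j$ and the other reports were arbitrary, every menu of an agent outside $T$ is $\le0$ on $A\cap\Delta$.

Return to an arbitrary price $q$. Each $y_i$ with $i\notin T$ is $\le0$ on the relatively open set $A\cap\Delta$ and vanishes at $s$. Hence $y_i\perp A$. For $i\notin T\cup\{j\}$, Lemmas 7(i) and 6(ii) now give $q\cdot y_i=0$. By balance, $q\cdot y_j=0$.

By Fact 1, all agents outside $T$ receive $0$ whenever $T$ reports $\Sigma$. So $y_T=0$. The members of $T$ have equal utilities, and by concavity this common utility is nonpositive.

**Second implication: if $(a_{T\cup\{k\}})$ holds for all $k\notin T$, then $(b_T)$ holds.**

For each vertex $v$ of $\Pi$, let
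$$B_v=\{v+t(v-c):c\in\operatorname{relint}\Pi,\ 0<t<t_0\},$$
with $t_0$ so small that $B_v\subset\Delta$. This set is open in the affine hull of $\Pi$. We need the following property.

> $(*)$ Suppose that for each vertex $v$, either $v\cdot r>0$ or $x\cdot r\ge0$ for some $x\in B_v$. Then $r>0$ on $\Pi$, or $r\perp A$.

To prove it, suppose $\alpha=\min_{p\in\Pi}p\cdot r\le0$. A minimizing vertex is of the second kind, so $(1+t)\alpha\ge t\,c\cdot r\ge t\alpha$ for some $t>0$ and $c\in\operatorname{relint}\Pi$. Thus $\alpha=c\cdot r=0$, and $r\perp A$.

Suppose that $(b_T)$ fails for agent $k$ at some profile. Then $k$ obtains positive utility by reporting some $p\in\operatorname{relint}\Sigma$. Fix that report. By (R1) and Lemma 6(ii), each member of $T$ has a trade that is $\ge0$ on $\Sigma$ and $\le0$ at $p$. These trades are therefore orthogonal to $A$, whatever the agents in $J=N\setminus(T\cup\{k\})$ report.

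In a *configuration*, each $j\in J$ does one of two things:

- she keeps her original report, and we put $G_j=\emptyset$; or
- she reports $\operatorname{conv}\{x_{j,v}:v\in G_j\}$, where $G_j$ is a nonempty proper subset of the vertices and $x_{j,v}\in B_v$.

A configuration is *active* if $k$, or some $j$ with $G_j\ne\emptyset$, has positive utility. The initial configuration is active. Choose an active configuration that maximizes $\sum_j|G_j|$. Let $U$ be the set of vertices that belong to no $G_j$.

A reference trade $r$ at this configuration is not orthogonal to $A$, because the configuration is active. It satisfies $u_\Sigma(r)=0$, and $x_{j,v}\cdot r\ge0$ by (R1). So $(*)$ implies $U\ne\emptyset$.

Let $v\in U$ and $j\in J$. We claim that $y_j\le0$ on $B_v$. Otherwise $y_j\not\perp A$. By (R1) and openness, $y_j$ is then positive somewhere in $B_{v'}$ for every $v'\in G_j\cup\{v\}$. This set of vertices is proper, by $(*)$ and $p\cdot y_j\le0$. Agent $j$ could thus enlarge $G_j$ and obtain positive utility, contradicting maximality.

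By balance, $y_k\ge0$ on $B_v$, and so $v\cdot y_k\ge0$. We have $y_k\not\perp A$; otherwise all trades would vanish on $B_v$, and hence on $A$, and the configuration would not be active. Since $p\cdot y_k\ge0$, there is $p'\in\Sigma$ with $p'\cdot y_k>0$. If $v\cdot y_k=0$, the definition of $B_v$ would give $y_k\le0$ on $\Pi$, which is false at $p'$. Thus $y_k>0$ on $U$.

If $|U|=m$, agent $k$ obtains positive utility by reporting $\Sigma$. This contradicts $(a_{T\cup\{k\}})$.

Otherwise, put $\Pi'=\operatorname{conv}U$ if $|U|=m-1$, and $\Pi'=\operatorname{conv}(U\cup\{p'\})$ if $|U|\le m-2$. Then $\Pi'$ has fewer than $m$ vertices, meets $\Sigma$, and $y_k>0$ on $\Pi'$.

Let $k$ report $\Pi'$, and let $r'$ be a reference trade at the new profile. Her utility is positive, so $r'>0$ on $U$. The polytopes reported by the agents with $G_j\ne\emptyset$ are protected, so $x_{j,v}\cdot r'\ge0$. By $(*)$, $r'>0$ on $\Pi$. Each member of $T$ therefore has a trade that is positive on $\Sigma$. Since $\Sigma$ meets the protected set $\Pi'$, this is a contradiction. ∎

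Start from a regular limit of the given scheme. For $m=2,3,\dots$ in turn, pass to a limit that replaces the report of each $m$-vertex polytope $\Pi$ by its set $\Sigma$, with $\gamma\to0$. Use the same replacement for all agents. This preserves regularity and the protection of polytopes with fewer vertices. By Lemma 9, it makes all $m$-vertex polytopes protected. A cluster point of these schemes is a limit of the original scheme in which **every polytope is protected**.

#### Step 7. No trade

By Lemma 5, it remains to show that a scheme in which every polytope is protected is zero. Suppose there is a *trading profile*, that is, one with $y\ne0$.

Call an agent *wide* if she reports a polytope with nonempty interior in $\Delta$. An agent whose trade is positive on such a polytope can report it. Her utility is then positive, so the new profile is still a trading profile. We call this a *switch*.

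Choose a trading profile whose set $W$ of wide agents is as large as possible. By balance some trade is positive at some price, so $W\ne\emptyset$. From now on, consider only trading profiles at which the members of $W$ are wide and the other agents keep their reports. Two facts hold at all such profiles.

- **Each $i\notin W$ receives $0$.** By maximality, $y_i\le0$ on $\Delta$. If she reports a price interior to a wide agent's polytope, protection and Lemma 6(ii) give her the trade $0$. So $0$ is in her menu, and $y_i=0$.
- **Each $j\in W$ has $y_j\ne0$.** Otherwise protection and balance would make all trades vanish on her polytope $\Pi_j$, and hence everywhere. In particular, $y_j>0$ on the interior of $\Pi_j$.

**Case 1: some agent $i$ is outside $W$.** Choose finitely many open balls in $\Delta$ such that, for any choice of one point from each, the interior of the convex hull contains all normalized supergradients of $u_i$. Take a profile that maximizes the number of pairs $(j,O)$ such that $j\in W$ and $\Pi_j$ meets the ball $O$.

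An agent $j\in W$ can switch to a polytope that meets every ball in which $y_j$ is somewhere nonnegative. These balls include those that $\Pi_j$ already meets. By balance, each ball has this property for some $j\in W$. By maximality, each ball therefore meets some $\Pi_j$. After one such switch this remains true, and some agent has positive utility.

A reference trade $r$ is then nonzero, and it is $\ge0$ on every $\Pi_j$. So $p\cdot r>0$ for every supergradient $p$ of $u_i$. Taking a supergradient at $r$ gives $u_i(r)\ge p\cdot r>0$. This contradicts $y_i=0$.

**Case 2: $W=N$.** Fix a trading profile. For each $j$, choose a closed ball $O_j$ with center $a_j$ in the interior of $\Pi_j$. By compactness, there is $c>0$ such that, for all $j$,
$$x\le0\text{ on }O_j\quad\Longrightarrow\quad a_j\cdot x\le-c|x|.\tag{6}$$
Let $\Lambda$ be a finite subset of $\Delta$ that contains all $a_j$ and cuts each segment $[a_i,a_j]$ into pieces shorter than $c$.

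Among the trading profiles with $O_j\subset\operatorname{int}\Pi_j$ for all $j$, take one that maximizes $\sum_j|\Lambda\cap\operatorname{int}\Pi_j|$. Agent $j$ can switch to a polytope whose interior contains $O_j$ and every point of $\Lambda$ at which $y_j$ is positive. By maximality, all those points already lie in $\Pi_j$. By protection, no two trades are positive at the same point of $\Lambda$.

Label the agents so that $|y_3|$ is largest. Protection, (6) and balance give $p\cdot(y_1+y_2)\ge c|y_3|$ at $p=a_1$ and at $p=a_2$, and hence on the whole segment $[a_1,a_2]$. Also $a_1\cdot y_1>0\ge a_2\cdot y_1$. Moving from $a_1$ to $a_2$, let $p$ be the last point of $\Lambda$ with $p\cdot y_1>0$. Then
$$0<p\cdot y_1<c|y_1|\le c|y_3|\le p\cdot(y_1+y_2).$$
Both $y_1$ and $y_2$ are positive at $p$, a contradiction. This proves Proposition 1. ∎

### C Proof of Theorem 1

**If.** Equal division is constant, and $\omega$ is a reference bundle.

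**Only if.** Let $f$ satisfy both properties, and take $V=\mathbb R^\ell$. We extend $f$ to the type set $\mathcal R\sqcup\mathcal U$.

By richness, each $u\in\mathcal U$ is the limit of a sequence $u^k$ of admissible functions representing members of $\mathcal R$. At each profile of types, replace every $u\in\mathcal U$ by the preference of $u^k$, leave the types in $\mathcal R$ unchanged, and record the net trades $f_i-\omega$. Let $y$ be a pointwise cluster point of these maps as $k\to\infty$.

The map $y$ is feasible and agrees with $f-\omega$ on $\mathcal R^n$. It is strategy-proof by continuity of preferences. It is egalitarian-equivalent, because (1) bounds the reference trades whenever some type lies in $\mathcal U$.

We show that $y=0$ by induction on the number of agents whose type is in $\mathcal R$. If there are none, this is Proposition 1.

Otherwise, by the induction hypothesis, each such agent receives $0$ if she makes any linear report. Her menu thus contains $0$ and lies in $-\mathbb R^\ell_+$. By strict monotonicity, she receives $0$. The agents with types in $\mathcal U$ then form a scheme. It is zero by Proposition 1 if they number at least three, by Lemma 4 if they number two, and by balance otherwise.

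In particular, $f_i(R)=\omega$ for all $R\in\mathcal R^n$ and all $i$. ∎

### D Proof of Theorem 2

An agent who receives the package of the reference bundle $(x_0,t_0)$ must also pay $t_0$. It therefore suffices to show that, almost surely, no two agents receive packages different from $x_0$.

Fix agents $i\ne j$, packages $x_0$ and $x_i,x_j\ne x_0$, and the other agents' preferences. Put $\phi=\tau_{x_i,x_0}(\cdot;R_i)$ and $\psi=\tau_{x_j,x_0}(\cdot;R_j)$. These are increasing bijections of $\mathbb R$. Let $B$ be the set of pairs $(R_i,R_j)$ at which $i$ receives $x_i$, $j$ receives $x_j$, and $\phi(t_i)=\psi(t_j)$. By Fubini's theorem and a finite union, it is enough to show that $B$ is null.

Draw an independent preference $R_j'$, with associated function $\psi'$. By the Cauchy–Schwarz inequality, the event that both $(R_i,R_j)$ and $(R_i,R_j')$ lie in $B$ has probability at least $\Pr(B)^2$.

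By strategy-proofness, an agent's payment for a given package depends only on the others' reports. On this event, agent $i$'s two payments $a$ and $a'$ are therefore determined by $R_j$ and $R_j'$. Agent $j$ makes the same payment $b$ at both profiles, and it is determined by $R_i$. Thus
$$(\phi(a),\phi(a'))=(\psi(b),\psi'(b)).$$

On the part of the event where $a\ne a'$, condition on $(R_j,R_j')$. The left side has a density, but it must lie on the increasing curve $\{(\psi(t),\psi'(t)):t\in\mathbb R\}$, which is a null set. So this part has probability zero.

On the part where $a=a'$, we have $\psi'(b)=\psi(b)$. Conditional on $(R_i,R_j)$, this has probability zero, because $\psi'(b)$ has no atoms.

Hence $\Pr(B)=0$. ∎
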